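# Continuous Safety Filters Are Within a Constant Factor of Open-Loop Planning Against Distant Maneuvering Obstacles in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety filter observes obstacles and reacts to them, so one expects it to tolerate much faster obstacles than a plan fixed in advance. We show that continuity limits this advantage to a constant factor, however many obstacles there are. A speed-limited kinematic bicycle must avoid $N$ unicycle obstacles in the plane for all time. The obstacles share a top speed $W$, may overlap, and start beyond a distance that depends on the model constants but not on $N$. We prove that if some continuous controller is safe, even one with memory and foreknowledge of the maneuvers, then a single open-loop input is safe against all obstacles of top speed $W/C$. The constant $C=10^4$ is universal and is not optimized. The theorem applies to every finite family of smooth control barrier functions whose constraints are feasible near its safe set. For discontinuous controllers no such constant exists. We also prove two sharp results. For $N\ge2$, the speed ratio $\sin(\pi/N)$ is the threshold for every sufficiently distant configuration to admit a smooth certificate. For fast, finite-horizon encounters between acceleration-bounded agents, continuous feedback gains nothing over open-loop planning.

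## I. Introduction

There are two standard ways to guarantee that a robot avoids obstacles of unknown intent. The first is to plan one trajectory that misses every position the obstacles could reach [1], [2]. States with no such trajectory are inevitable collision states (ICS) in the open-loop sense [3]. This approach is regarded as very conservative, since reachable sets grow and later observations are ignored. The second is to use feedback, obtained from a differential game [4] or, more cheaply, from a robust control barrier function (CBF) and a quadratic program (QP) [5], [6].

Sah, Banday, and Keshavan [7] develop the second approach for a kinematic bicycle among maneuvering unicycles. They contract the parabolic certificate of [8] and reduce the worst-case barrier condition to a comparison of acceleration authorities. Their invariance theorem is conditional: the QP must remain feasible, the speed must remain in its range, and the state must remain in an engagement envelope. They leave joint safety and feasibility to future work. They also relate their safe set to the open-loop ICS set [7, Cor. 11]. The argument given there exhibits a feedback law, whereas the open-loop definition asks for one input signal that works against all maneuvers. This raises a basic question: *how much more can a smooth certificate guarantee than a plan that never looks at the obstacles again?*

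Unrestricted feedback can guarantee much more. Chernous'ko proved that a point evades any finite number of slower pursuers [9]; see also [10]. Such strategies make discrete decisions, for instance on which side to pass. Barabanova and Subbotin used a fixed-point theorem to show that continuous evasion strategies do no better than open-loop controls in linear games with a convex target and a fixed terminal time [11]. This equivalence fails for nonconvex targets, even two-point ones [12]. Bollobás, Leader, and Walters used Brouwer's theorem to exclude continuous evasion in the lion-and-man game [13, Thm. 7]. Other topological obstructions are known for motion planners [14], memoryless obstacle avoidance [15], and barrier functions [16], [17]. To our knowledge, no earlier result bounds the gap between continuous feedback and open-loop planning for many obstacles over an unbounded horizon.

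In this paper, we bound that gap by a universal constant. The difficulty is that the obstacles may form a maze. A reactive robot can slip through a wall whose obstacles have not moved, so it can reach individual points long before an open-loop planner can. We show that a continuous controller is nevertheless committed to one homotopy class of escape routes. The shortest route in this class passes every gap before the gap can be swept, and it can be deformed into an open-loop plan.

Our contributions are the following.

1. For distant obstacles with a common top speed, in any number and any planar arrangement, continuous safety for all time at speed $W$ implies open-loop safety at speed $W/10^4$ (Theorem 8).
2. We determine the speed threshold below which all sufficiently distant configurations of $N$ obstacles admit a smooth certificate. Below it, we give explicit certificates whose QP is always feasible on the safe set (Theorem 10).
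3. Using Chernous'ko's theorem, we show that discontinuous feedback can gain a factor of order $N$ (Corollary 11).
4. Under a closing-speed condition on a finite horizon, we show that continuous feedback gains nothing against acceleration-bounded obstacles (Theorem 12).

Section II states the problem. Sections III and IV prove the main theorem, Section V gives the sharp results, and Section VI concludes.

## II. Background and Problem Statement

### A. Robot and Obstacle Models

We use the models of [7]. Let $e(\theta)=(\cos\theta,\sin\theta)$. The robot has position $p$, heading $\theta$, and speed $v$, with

$$\dot p=v\,e(\theta)+v\beta\,e(\theta)^\perp,\qquad \dot\theta=v\beta/\ell_r,\qquad \dot v=a. \tag{1}$$

Its input $u=(a,\beta)$ lies in $\mathcal U=\{|a|\le a_{\max},\ |\beta|\le\beta_{\max}\}$. Obstacle $j\in\{1,\dots,N\}$ obeys

$$\dot y_j=v_j\,e(\theta_j),\qquad \dot\theta_j=\omega_j,\qquad \dot v_j=a_j, \tag{2}$$

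with $(a_j,\omega_j)\in\mathcal F=\{|a_j|\le a_o,\ |\omega_j|\le\omega_o\}$. Angles are treated as real variables. The joint state $x$ is *safe* if

$$v_{\min}\le v\le v_{\max},\qquad |p-y_j|\ge r\quad\text{for all }j.$$

It is *$\varepsilon$-safe* if each inequality holds up to an error $\varepsilon$.

**Assumption 1.** All model constants are positive, $v_{\min}\le v_{\max}$, and $\beta_{\max}\le1$. The workspace is the whole plane. Obstacles do not constrain one another and may overlap.

The rear axle $q=p-\ell_re(\theta)$ satisfies $\dot q=v\,e(\theta)$. Hence, on any trajectory with $|v|\le\bar v$,

$$|\dot p|\le\sqrt2\,\bar v,\qquad |p(t)-p(0)|\le\bar v t+2\ell_r. \tag{3}$$

For $W>0$, a *$W$-maneuver* is a measurable $\mathcal F^N$-valued input $w$ under which

$$0\le v_j(t)\le\max\{W,\ v_j(0)-a_ot\}\quad\text{for all }j,t.$$

Thus $W$ is the top speed, and an obstacle that starts above it must brake until it complies. This convention lets us compare different top speeds from one initial state.

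Let $\mathcal X_W$ be the set of joint states with all $v_j\in[0,W]$. Initial states $x_0$ are always assumed to satisfy $v\in[v_{\min},v_{\max}]$. We place the origin at $p(0)$ and write $D(x_0)=\min_j|y_j(0)|$.

### B. Open-Loop and Continuous Safety

**Definition 1 (Open-loop safety).** The set $\mathcal O(W)$ consists of the initial states from which one input $u:[0,\infty)\to\mathcal U$ keeps the state safe for all time against every $W$-maneuver.

This is the complement of the ICS set of [7, Def. 3], with the robot's speed range enforced.

**Definition 2 (Continuous safety).** A *continuous response* on $[0,T]$ assigns to each $W$-maneuver $w$ a trajectory of (1), from the given initial state and with inputs in $\mathcal U$, such that $w\mapsto p(\cdot\,;w)$ is continuous from $L^1$ to the uniform norm. The set $\mathcal K(W)$ consists of the $x_0\in\mathcal X_W$ such that, for all $T,\varepsilon>0$, some continuous response keeps the state $\varepsilon$-safe on $[0,T]$ for every $w$.

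A response need not be causal. Clearly $\mathcal O(W)\cap\mathcal X_W\subseteq\mathcal K(W)$.

**Definition 3 (Smooth certificate).** A *smooth certificate* is a finite family of $C^1$ functions $h_i$ with two properties. First, every state of $\mathcal C=\{x\in\mathcal X_W: h_i(x)\ge0\ \forall i\}$ is safe. Second, for some continuous, strictly increasing $\psi:\mathbb R\to\mathbb R$ with $\psi(0)=0$, the constraint set

$$K_{\rm cbf}(x)=\{u\in\mathcal U:\ \dot h_i(x,u,w)\ge-\psi(h_i(x))\ \ \forall i,\ \forall w\in\mathcal F^N\}$$

is nonempty on an open neighborhood of $\mathcal C$ in $\mathcal X_W$.

Given an arbitrary feedback $k:\mathcal X_W\to\mathcal U$, a *Krasovskii solution* is a trajectory whose robot input lies, for almost every $t$, in

$$\bar k(x(t)),\qquad \bar k(x)=\bigcap_{\eta>0}\overline{\operatorname{conv}}\,\{k(x'):|x'-x|\le\eta\}.$$

**Proposition 1.** *Let $x_0\in\mathcal X_W$. Each of the following implies $x_0\in\mathcal K(W)$.*

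*(i) A locally Lipschitz feedback, possibly with internal states, has closed-loop solutions from $x_0$ that exist and are safe for all time under every $W$-maneuver.*

*(ii) For some feedback $k$, continuous or not, all Krasovskii solutions from $x_0$ under $W$-maneuvers are safe.*

*(iii) The state $x_0$ lies in the set $\mathcal C$ of a smooth certificate.*

*Proof.* (i) This is continuous dependence of solutions on the input, which follows from Grönwall's inequality.

(ii) A Lipschitz partition of unity gives locally Lipschitz feedbacks $k_n$ such that $k_n(x)$ is a convex combination of values of $k$ at points within $1/n$ of $x$. Each $k_n$ defines a continuous response.

Suppose that for some $T,\varepsilon$ none of these is $\varepsilon$-safe, and choose violating trajectories $x_n$ with inputs $(u_n,w_n)$. Along a subsequence, $x_n\to x$ uniformly on $[0,T]$ and $(u_n,w_n)\to(u,w)$ weakly in $L^2$. The dynamics are affine in the inputs, so $x$ is the trajectory of $(u,w)$, and $w$ is a $W$-maneuver. Mazur's lemma gives $u(t)\in\bar k(x(t))$ almost everywhere. Thus $x$ is a Krasovskii solution that is not safe, a contradiction.

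(iii) Choose $k(x)\in K_{\rm cbf}(x)$ on the neighborhood, and define $k$ arbitrarily elsewhere. The map $K_{\rm cbf}$ has a closed graph and convex values in a compact set, so $\bar k\subseteq K_{\rm cbf}$ on the neighborhood. Along a Krasovskii solution there, $\dot h_i>0$ at almost every time at which $h_i<0$. The solution therefore cannot leave $\mathcal C$, and (ii) applies. ∎

In particular, we assume no regularity of the QP minimizer.

### C. Preliminary Tools

We use two standard facts [18].

**(S) Selection.** Consider a set-valued map from a metric space to $\mathbb R^n$ with nonempty convex values. Suppose that each element of a value also belongs to the values at all sufficiently close arguments. Then the map has a continuous selection.

**(I) Fixed-point index.** Let $B$ be a closed disc, $J$ a compact interval, and $G:B\times J\to B$ continuous. Let $Z$ be a relatively open and closed subset of $\{(z,\lambda):G(z,\lambda)=z\}$. Each slice $Z_\lambda$ has an integer index, determined by $Z_\lambda$ and $G(\cdot,\lambda)$. The index is independent of $\lambda$ and additive over disjoint sets. It is $0$ for an empty slice and $1$ for the whole fixed-point set.

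The next two lemmas are proved in the Appendix. Let $\bar y_j$ be the *rest point* at which obstacle $j$ stops under full straight braking. If $x_0\in\mathcal X_W$, it stops by time $t_0=W/a_o$, after traveling at most $d_b=W^2/(2a_o)$.

**Lemma 2 (Sending an obstacle).** *Let $x_0\in\mathcal X_W$ and $\eta>0$. For each $j$ and $z\in\mathbb R^2$, there is an admissible input, continuous in $z$ in the $L^1$ norm, that places obstacle $j$ at $z$ for all*

$$t\ge t_\eta+(1+\eta)|z-\bar y_j|/W.$$

*Here $t_\eta\ge t_0$ depends only on $\eta,W,a_o,\omega_o$.*

We say that this input *sends* the obstacle to $z$.

**Lemma 3 (Tracking).** *Let $0<\nu<v_{\max}$. There is a constant $E_\nu$, depending only on $\nu$ and the robot constants, with the following property. For every $\nu$-Lipschitz path $\xi$ with $\xi(0)=p(0)$, the robot can maintain $|p(t)-\xi(t)|\le E_\nu$ and $v\in[v_{\min},v_{\max}]$ for all $t\ge0$, using only present and past values of $\xi$.*

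## III. The Route Forced by Continuity

Throughout this section, $W\le v_{\max}$ and $x_0\in\mathcal K(W)$. Let $t_1$ be the constant of Lemma 2 for $\eta=1/2$, and set

$$V=\tfrac32v_{\max},\qquad \sigma=W/V<1,\qquad s_0=5Vt_1.$$

Let $Y$ be the set of rest points. We assume that

$$|Y|\ge3,\qquad \operatorname{dist}(0,Y)\ge r+4s_0. \tag{4}$$

### A. Markers and Sweepers

We divide the obstacles into a group that stands still and fixes the topology, and a group that attacks. For $y\in Y$, let $d_y=\operatorname{dist}(y,Y\setminus\{y\})$.

**Lemma 4.** *There is a partition $Y=M\cup S$ with $|S|\ge2$ such that every $y\in Y$ is at distance exactly $d_y$ from a point of the other class.*

*Proof.* Take a Euclidean minimum spanning tree of $Y$. Every $y$ has a tree edge of length $d_y$. Otherwise, adding such an edge and deleting the other edge at $y$ on the resulting cycle would shorten the tree. Color the tree properly with two colors, and let $S$ be a largest color class. ∎

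Choose one obstacle for each point of $S$ and call it a *sweeper*. In every maneuver below, all other obstacles brake and remain at their rest points. The points of $M$ are called *markers*. A *gate* is a segment $F=[m,m']$ that joins two distinct markers and contains no other marker. Its length is denoted by $|F|$.

Since $d_m\le|F|$, some sweeper has its rest point within $2|F|$ of every point of $F$. By Lemma 2, it can be sent to any point of $F$ by time

$$\tau_F=t_1+3|F|/W. \tag{5}$$

Choose $\delta\in(0,r/2)$ so small that the closed $\delta$-discs about the markers are disjoint and each meets only the gates ending at its center. Let $X$ be the plane with the corresponding open discs removed. Let $B$ be a closed disc of radius $R$ about the origin whose interior contains $Y$ and all the closed $\delta$-discs.

Set $T=t_1+6R/W$. By this time any sweeper can be sent to any point of $B$, and $\tau_F\le T$ for every gate. Fix an $\varepsilon$-safe continuous response on $[0,T]$ with $\varepsilon\le\min\{r/2,\,v_{\max}/20\}$.

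By (3), the robot paths of this response have speed at most $V$. Under our maneuvers they also stay in $X$. This follows from (4) for $t\le t_0$, and from $\varepsilon$-safety for $t\ge t_0$.

Let $\Pi:\tilde X\to X$ be the universal cover, with the lifted length metric, and fix a lift $\tilde o$ of the origin. Each robot path has a lift $\tilde p$ starting at $\tilde o$, which depends continuously on the maneuver.

A *lifted gate* $\tilde F$ is a component of $\Pi^{-1}(F\cap X)$. It is a straight arc of length less than $|F|$ that meets $\partial\tilde X$ exactly at its endpoints. Since $\tilde X$ is a simply connected surface, $\tilde X\setminus\tilde F$ has two components, one on each side of the arc. An *exit* is a component of $\Pi^{-1}(\mathbb R^2\setminus\operatorname{int}B)$. Exits are closed and are disjoint from all lifted gates.

### B. Commitment to One Exit

The following proposition is the only step of the main proof that uses continuity of the controller. Different gates are attacked by different maneuvers, but one exit serves for all of them.

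**Proposition 5.** *There is an exit $\tilde E$ such that every lifted gate $\tilde F$ separating $\tilde o$ from $\tilde E$ satisfies*

$$\operatorname{dist}(\tilde o,\tilde F)\le V\tau_F.$$

*Proof.* *Choice of the exit.* For $z\in B$, send every sweeper to $z$. Let $G(z)$ be the point of $B$ nearest to the resulting position $p(T)$. Then $G:B\to B$ is continuous.

At a fixed point of $G$ we have $p(T)\notin B$. Otherwise $p(T)=z$, where a sweeper stands. Hence $\tilde p(T)$ lies in an exit, and this exit is locally constant on the compact fixed-point set. That set therefore splits into finitely many open and closed pieces, labeled by exits. By (I), their indices sum to $1$. Let $\tilde E$ label a piece with nonzero index.

*Sweeping a gate.* Suppose that a lift $\tilde F$ of $F=[m,m']$ separates $\tilde o$ from $\tilde E$ and that $\operatorname{dist}(\tilde o,\tilde F)>V\tau_F$. Take the sweeper used in (5). For $(z,\lambda)\in B\times[-1,1]$, send it to

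$$\zeta(z,\lambda)=\begin{cases}m+|\lambda|(z-m),&\lambda\le0,\\ m+\lambda(m'-m),&\lambda\ge0,\end{cases}$$

and send all other sweepers to $z$. Define $G(z,\lambda)$ as before, so that $G(\cdot,-1)$ is the original map.

Since $|S|\ge2$, a sweeper still stands at $z$ at time $T$. Fixed points are therefore still labeled by exits. Let $Z$ be the open and closed set of fixed points labeled by $\tilde E$. By (I), its slice $Z_0$ has nonzero index.

*A winding number.* Let $f:\tilde X\to\mathbb R$ be the signed distance to $\tilde F$, negative on the side of $\tilde o$. Let

$$g(y)=\frac{(y-m)\cdot(m'-m)}{|F|^2},$$

so that $0<g<1$ on $F\cap X$. For $(z,\lambda)\in Z$ with $\lambda\ge0$, consider the planar curve

$$t\mapsto\big(f(\tilde p(t)),\ g(p(t))-\lambda\big),\qquad t\in[\tau_F,T]. \tag{6}$$

This curve has three properties.

- It avoids the origin. At a zero, $p(t)=m+\lambda(m'-m)$, where the chosen sweeper stands.
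- It starts in the open left half-plane, since $\tilde p$ cannot reach $\tilde F$ by time $\tau_F$.
- It ends in the open right half-plane, since $\tilde p(T)\in\tilde E$.

Take the continuous polar angle of (6) that starts in $(\pi/2,3\pi/2)$. It ends in $(-\pi/2,\pi/2)+2\pi n$ for an integer $n=n(z,\lambda)$. This integer is locally constant on $Z\cap\{\lambda\ge0\}$.

If $\lambda=0$, the curve meets the vertical axis only above the origin. Its angle stays in $(-\pi/2,3\pi/2)$, so $n=0$. If $\lambda=1$, it meets that axis only below the origin. Its angle stays in $(\pi/2,5\pi/2)$, so $n=1$.

Apply (I) over $J=[0,1]$ to the part of $Z$ on which $n=0$. Its slice at $\lambda=0$ is $Z_0$, and its slice at $\lambda=1$ is empty. Hence $Z_0$ has index zero, a contradiction. ∎

### C. A Path That Avoids Short Gates

We now pull the route taut. Using the universal cover for this purpose is standard; see [19].

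**Lemma 6.** *There is a unit-speed path $\gamma:[0,\infty)\to X$, with $\gamma(0)=0$ and $|\gamma(s)|\to\infty$, such that for every $s\ge s_0$ the point $\gamma(s)$ lies on no segment of length at most $\sigma s/5$ with endpoints in $M$.*

*Proof.* The length space $\tilde X$ is complete and locally compact, so there is a shortest path $\tilde\gamma$ from $\tilde o$ to $\tilde E$. Parametrize it by arclength. Let $\gamma$ be its projection, continued radially outward from $\partial B$.

We first show that $\tilde\gamma$ misses every lifted gate $\tilde F$ that has $\tilde o$ and $\tilde E$ strictly on the same side. Suppose not. Replace the part between the first and last meetings by the corresponding subsegment of $\tilde F$. This does not increase length, so we obtain a shortest path in the closure $H$ of that side. Consider its first meeting point with $\tilde F$, which is not an endpoint of the path.

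If this point is interior to $\tilde X$, the path is straight near it. The path then crosses $\tilde F$ and leaves $H$, which is impossible.

Otherwise the point is an endpoint of $\tilde F$, where the gate meets a $\delta$-circle at a right angle. In polar coordinates about the marker, $H$ is locally a quadrant, with metric distortion tending to $1$ at the corner. The points at arclength $h$ before and after the corner can therefore be joined by a path of length at most $(\sqrt2+o(1))h<2h$. This contradicts minimality.

Now let $\gamma(s)$ lie on a gate $F$, and let $\tilde F$ be the lift containing $\tilde\gamma(s)$. By the above, $\tilde F$ either contains $\tilde o$ or separates it from $\tilde E$. Proposition 5 and $\sigma<1$ give

$$s=\operatorname{dist}(\tilde o,\tilde\gamma(s))\le V\tau_F+|F|<Vt_1+4|F|/\sigma.$$

For $s\ge s_0=5Vt_1$, this yields $|F|>\sigma s/5$. Every segment between distinct markers is a union of gates, and $\gamma$ avoids the markers themselves. The claim follows. ∎

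## IV. Reduction to Open-Loop Planning

### A. From Gates to Clearance

The path $\gamma$ may graze markers and pass through the rest points of sweepers. We deform it so that its clearance grows linearly with its length. The packing step below is of the kind used for John domains [20].

**Lemma 7.** *In the setting of Section III, there is a unit-speed path $\Gamma:[0,\infty)\to\mathbb R^2$ with $\Gamma(0)=0$ and*

$$\operatorname{dist}(\Gamma(s),Y)\ge\sigma s/2400\qquad\text{for all }s\ge0. \tag{7}$$

*Proof.* *Moving away from the markers.* For $s\ge s_0$, put

$$\rho(s)=\sigma s/20,\qquad M_s=\{m\in M:|m-\gamma(s)|\le2\rho(s)\}.$$

Suppose that $\gamma(s)\in\operatorname{conv}M_s$. Since $\gamma$ tends to infinity, it meets the boundary of this hull at some $s'\ge s$. That boundary consists of segments between markers of length at most $4\rho(s)\le\sigma s'/5$, contrary to Lemma 6. Hence $\gamma(s)\notin\operatorname{conv}M_s$.

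On the closed set $A=\{s\ge s_0:M_s\ne\emptyset\}$, consider the sets

$$\{n\in\mathbb R^2:\ n\cdot(m-\gamma(s))<0\ \text{ for all }m\in M_s\}.$$

They are nonempty and convex, and they exclude zero. Since $M_{s'}\subseteq M_s$ for $s'$ near $s$, fact (S) applies. Normalizing the selection gives a continuous unit field $n(s)$ on $A$.

By (4), $s_0\notin A$. Extend $n$ continuously to $[s_0,\infty)$ with $|n|\le1$ and $n(s_0)=0$. Then $c(s)=\gamma(s)+\rho(s)n(s)$ satisfies

$$\operatorname{dist}(c(s),M)\ge\rho(s). \tag{8}$$

For $m\in M_s$, this holds because $n(s)\cdot(c(s)-m)\ge\rho(s)$. For other markers it follows from the triangle inequality.

*Controlling the length.* Define $\rho_k=\rho(s_k)$ and $s_{k+1}=s_k+\rho_k$. Then $s_k\to\infty$ and $s_{k+1}\le1.05s_k$. On the block $[s_k,s_{k+1}]$, the curve $c$ stays within $1.55\rho_k$ of $\gamma((s_k+s_{k+1})/2)$.

Put $b_0=s_k$. Let $b_{i+1}$ be the last parameter in the block at which $c$ is within $\rho_k$ of $c(b_i)$, and stop when $b_l=s_{k+1}$. The points $c(b_0),\dots,c(b_{l-1})$ are pairwise at least $\rho_k$ apart. The open discs of radius $\rho_k/2$ about them are disjoint and lie in a disc of radius $2.05\rho_k$. Comparing areas shows that the process stops with $l\le16$.

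Replace the block by the polygon through $c(b_0),\dots,c(b_l)$. Each edge has length at most $\rho_k$. By (8), its endpoints are at least $\rho_k$ from $M$, so the whole edge is at least $(\sqrt3/2)\rho_k$ from $M$.

Join $\gamma|_{[0,s_0]}$ and these polygons, and let $\Gamma_1$ be the result, parametrized by arclength. Its length up to the end of block $k$ is at most $16s_{k+1}\le16.8s_k$. Its clearance on that block is at least $\sqrt3\,\sigma s_k/40$. Using (4) for the initial piece, we obtain

$$\operatorname{dist}(\Gamma_1(s),M)\ge\sigma s/400\qquad\text{for all }s\ge0. \tag{9}$$

*Detouring around the sweepers.* For $y\in S$, let $\Delta_y$ be the open disc of radius $d_y/2$ about $y$. These discs are pairwise disjoint, and $y$ is a nearest point of $Y$ throughout $\overline{\Delta_y}$. By Lemma 4, every $z\notin\Delta_y$ satisfies

$$\operatorname{dist}(z,M)\le|z-y|+d_y\le3|z-y|. \tag{10}$$

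Follow $\Gamma_1$. Whenever it is about to enter a disc $\Delta_y$, let $s^+=\sup\{s:\Gamma_1(s)\in\Delta_y\}$. Take the shorter boundary arc to $\Gamma_1(s^+)$ and resume from there. Each disc is treated at most once, and each arc is at most $\pi/2$ times as long as the part it replaces.

If the origin lies in some $\Delta_y$, begin instead by circling $y$ at radius $|y|$ through an angle $\varphi\le\pi$, and then move radially by $h=d_y/2-|y|$ to $\Gamma_1(s^+)$. The chord $\chi$ between the ends of this piece satisfies $\chi^2\ge h^2+(2|y|\varphi/\pi)^2$. The length of the piece is therefore

$$h+|y|\varphi\le\sqrt{1+\pi^2/4}\;\chi\le2\chi.$$

Along it, the distance to $Y$ is at least $1/\pi$ times the length traveled, so (7) holds there.

Let $\Gamma$ be the resulting path. A retained point $\Gamma_1(s)$ is reached after length at most $2s$. By (9) and (10), it is at least $\sigma s/1200$ from $Y$. A point on a boundary arc is reached after length at most $2s^+$. Its distance to $Y$ is $d_y/2$, which is at least $\sigma s^+/1200$ by (9) and (10) at $\Gamma_1(s^+)$. Both cases give (7). ∎

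### B. The Main Theorem

**Theorem 8.** *Let Assumption 1 hold, let $W>0$, and put $C=10^4$. There is a distance $D_0$, depending only on $W$ and the model constants, such that for every $N$ and every $x_0\in\mathcal X_W$ with $D(x_0)\ge D_0$,*

$$\boxed{\ x_0\in\mathcal O(W)\ \Longrightarrow\ x_0\in\mathcal K(W)\ \Longrightarrow\ x_0\in\mathcal O(W/C).\ }$$

*Proof.* The first implication is immediate. If $W>v_{\max}$, then $\mathcal K(W)$ is empty by Theorem 10(iii) below, whose proof is independent of this one. Assume therefore that $W\le v_{\max}$ and $x_0\in\mathcal K(W)$.

Let $E$ be the constant of Lemma 3 for $\nu=v_{\max}/2$, and define

$$t_2=\frac{3\cdot10^4\,(r+2d_b+E)}{W},\qquad D_0=r+d_b+4s_0+2Vt_2.$$

If $|Y|\ge3$, then (4) holds, and Lemma 7 gives a path $\Gamma$ satisfying (7). If $|Y|\le2$, a ray making an angle of at least $\pi/2$ with each point of $Y$ satisfies (7).

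Let the robot track $\xi(t)=\Gamma(v_{\max}t/2)$. The resulting input is fixed in advance, and (7) gives

$$\operatorname{dist}(\xi(t),Y)\ge Wt/7200.$$

Under any $(W/C)$-maneuver, $|y_j(t)-\bar y_j|\le2d_b+Wt/C$. Hence, for $t\ge t_2$,

$$|p(t)-y_j(t)|\ge Wt\Big(\frac1{7200}-\frac1{10^4}\Big)-E-2d_b\ge\frac{Wt}{3\cdot10^4}-E-2d_b\ge r.$$

For $t\le t_2$, all agents have speed at most $V$, so $|p(t)-y_j(t)|\ge D_0-2Vt_2\ge r$. Thus $x_0\in\mathcal O(W/C)$. ∎

**Corollary 9.** *Let $\mathcal C$ be the safe set of any smooth certificate against obstacles of top speed $W$. Then no $x_0\in\mathcal C$ with $D(x_0)\ge D_0$ is an open-loop ICS for top speed $W/10^4$.*

*Proof.* Combine Proposition 1(iii) with Theorem 8. ∎

**Remark 1.** The corollary places no restriction on the form of the certificate. It may couple all obstacles and may be designed for the particular initial state. The acceleration and steering limits affect only $D_0$.

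## V. Sharp Results

### A. The Speed Threshold for $N$ Obstacles

For the worst arrangement of $N$ distant obstacles, the critical speed can be found exactly. Put $\varphi_N=\pi/\max\{N,2\}$.

**Theorem 10.** *Let Assumption 1 hold.*

*(i) If $W<v_{\max}\sin\varphi_N$, there is a distance $D_1$, depending only on $N$, $W$, and the model constants, such that every $x_0\in\mathcal X_W$ with $D(x_0)\ge D_1$ lies in the safe set of a smooth certificate. The certificate has one function per obstacle and two for the speed range.*

*(ii) Let $N\ge3$ and $W>v_{\max}\sin\varphi_N$. Place the obstacles at rest at the vertices of a regular $N$-gon of circumradius $D$ centered at the robot. For all sufficiently large $D$, this state is not in $\mathcal K(W)$.*

*(iii) If $W>v_{\max}$, then $\mathcal K(W)$ is empty for every $N\ge1$.*

*Proof.* (i) We build all barriers from one shared evasive maneuver, an idea used in [21]. Choose $\alpha\in(0,\varphi_N)$ with $v_{\max}\sin\alpha>W$.

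Bisecting the largest angular gap between the initial obstacle bearings gives a direction $e(\theta_*)$ whose angle $\phi_j$ with $y_j(0)$ lies in $[\varphi_N,\pi]$ for every $j$. We may take $|\theta(0)-\theta_*|\le\pi$. Let $n_j$ be the unit vector at angle $\pi/2-\alpha$ from $e(\theta_*)$, on the side away from $y_j(0)$. Then $n_j\cdot e(\theta_*)=\sin\alpha$, and

$$-n_j\cdot y_j(0)=|y_j(0)|\sin(\phi_j-\alpha)\ge\mu D(x_0),\qquad \mu=\min\{\sin(\varphi_N-\alpha),\sin\alpha\}.$$

Take $\psi(h)=(a_{\max}/v_{\max})h$, the speed barriers $h_+=v_{\max}-v$ and $h_-=v-v_{\min}$, and

$$h_j=n_j\cdot(q-y_j)-r-\ell_r-\frac{v_{\max}(v_{\max}-v)}{a_{\max}}-\frac{\ell_r(\theta-\theta_*)^2}{2\beta_{\max}}. \tag{11}$$

On $\mathcal C$ we have $|q-y_j|\ge r+\ell_r$, so every state of $\mathcal C$ is safe. Moreover, $x_0\in\mathcal C$ whenever

$$D(x_0)\ge D_1:=\frac1\mu\Big(r+2\ell_r+\frac{v_{\max}^2}{a_{\max}}+\frac{\pi^2\ell_r}{2\beta_{\max}}\Big).$$

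For $0<v<2v_{\max}$, the input $a=\psi(v_{\max}-v)$, $\beta=-\beta_{\max}\operatorname{sgn}(\theta-\theta_*)$ lies in $\mathcal U$. It gives $\dot h_+=-\psi(h_+)$ and $\dot h_-\ge-\psi(h_-)$. Since $n_j\cdot e(\theta)\ge\sin\alpha-|\theta-\theta_*|$, it also gives

$$\begin{aligned}\dot h_j&\ge v\,n_j\cdot e(\theta)-W+(v_{\max}-v)+v|\theta-\theta_*|\\&\ge(v_{\max}-v)(1-\sin\alpha)+(v_{\max}\sin\alpha-W).\end{aligned}$$

The last expression is strictly positive on $\mathcal C$. It therefore exceeds $-\psi(h_j)$ for all $j$ on an open neighborhood of $\mathcal C$, where this one input satisfies every constraint.

(ii) Let $B$ be the disc of radius $L=D/\cos\varphi_N$ about the origin. By the law of cosines, every point of $\partial B$ is within $L\sin\varphi_N$ of a vertex. Choose $\eta>0$ and $\varepsilon\in(0,r)$ such that

$$(1+\eta)(v_{\max}+\varepsilon)\sin\varphi_N<W.$$

For large $D$, the time $\tau=t_\eta+(1+\eta)L\sin\varphi_N/W$ satisfies $(v_{\max}+\varepsilon)\tau+2\ell_r<L$. Choose $T\ge\tau$ by which every obstacle can be sent to any point of $B$, and suppose that an $\varepsilon$-safe continuous response exists on $[0,T]$.

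Send all obstacles to $z\in B$, and let $p(t;z)$ be the response. For $z\in\partial B$ we have $p(t;z)\ne z$ for all $t$. Before $\tau$ this follows from (3), and from $\tau$ onward an obstacle stands at $z$.

The Brouwer degree of $z\mapsto z-p(t;z)$ on $B$ is thus independent of $t$. It equals $1$ at $t=0$, so $p(T;z)=z$ for some $z\in B$. The obstacles are at $z$ at time $T$, a contradiction.

(iii) This is the argument of [13, Thm. 7], combined with Lemma 2. Choose $\eta>0$ and $\varepsilon\in(0,r)$ with $(1+\eta)(v_{\max}+\varepsilon)<W$. By (3), an $\varepsilon$-safe response on $[0,T]$ ends in the disc of radius $(v_{\max}+\varepsilon)T+2\ell_r$. For large $T$, obstacle 1 can be sent to any point $z$ of this disc by time $T$, while the others brake. Brouwer's theorem gives $z$ with $p(T;z)=z$, a contradiction. ∎

**Remark 2.** The threshold does not involve $a_o$ or $\omega_o$. In the situations of (ii) and (iii), no advantage in acceleration authority yields an unconditional smooth certificate. This is consistent with [7, Thm. 10], whose conclusion is conditional. With the robot's top speed of $3.5$ m/s and the nominal obstacle speed of $1.2$ m/s used in [7], part (i) applies for $N\le8$ and part (ii) for $N\ge9$. We do not treat the equality case.

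### B. Continuity Cannot Be Dropped

We use the following theorem of Chernous'ko [9]; see also [10]. Let a point of top speed $\nu$ move in the plane among finitely many pursuers of top speed $W<\nu$, none of which starts at its position. Then it has a causal strategy that keeps every pursuer at distance at least some $\delta_*>0$ for all time. The number $\delta_*$ does not depend on the pursuers' motions.

**Corollary 11.** *Let $N\ge3$ and $v_{\max}\sin(\pi/N)<W'<W<v_{\max}$. For all sufficiently large $D$, the polygon state of Theorem 10(ii) is outside $\mathcal K(W')$, and hence outside $\mathcal O(W')$. Nevertheless, a causal controller keeps it safe for all time against every $W$-maneuver.*

*Proof.* The first claim is Theorem 10(ii). For the second, fix $\nu\in(W,v_{\max})$ and apply Chernous'ko's theorem to the polygon of circumradius $1$. Scaling space and time by $D$ gives a causal, $\nu$-Lipschitz path with clearance $D\delta_*$. By Lemma 3, the robot can track it within $E_\nu$. This is safe once $D\delta_*\ge r+E_\nu$. ∎

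The ratio $W/W'$ can be arbitrarily close to $1/\sin(\pi/N)>N/\pi$. Theorem 8 is therefore false for general feedback, whatever constant replaces $C$.

### C. Exact Equivalence in Fast Encounters

The last result needs no initial separation and holds in any dimension. Obstacles now obey only $|\ddot y_j|\le\kappa$, the Kamm-circle constraint mentioned in [7, Rem. 1]. Collisions are measured from a robot point $q$ with bounded acceleration, such as the rear axle of (1).

Let $P$ be the set of tuples $w=(w_1,\dots,w_N)$ of constant accelerations with $|w_j|\le\kappa$.

**Theorem 12.** *Let $w\mapsto q(\cdot\,;w)$ map $P$ continuously, in the uniform norm, to robot trajectories on $[0,T]$ whose velocities are $\bar a$-Lipschitz. Suppose that there are unit vectors $e_j$ and a closing speed $v_c>0$ such that, for all $j,t,w$,*

$$e_j\cdot\big(\dot y_j(0)-\dot q(t;w)\big)\ge v_c,\qquad v_c^2\ge(2\bar a+3\kappa)\big(r+\tfrac12\kappa T^2\big). \tag{12}$$

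*Suppose also that, for each $w$, the trajectory $q(\cdot\,;w)$ keeps distance at least $r$ from the obstacles executing $w$. Then one of these trajectories keeps distance at least $r$ on $[0,T]$ against all measurable obstacle accelerations bounded by $\kappa$.*

*Proof.* Put $\varrho(t)=r+\kappa t^2/2$ and $\varrho_T=\varrho(T)$, and let

$$d_j(t;w)=y_j(0)+t\dot y_j(0)-q(t;w).$$

Some motion of obstacle $j$ collides with $q(\cdot\,;w)$ at time $t$ exactly when $t$ belongs to

$$I_j(w)=\{t\in[0,T]:|d_j(t;w)|<\varrho(t)\}.$$

*The set $I_j(w)$ is an interval.* Let $t'<t''$ belong to it. By (12), $t''-t'\le2\varrho_T/v_c$. Comparing $d_j$ with its chord gives, on $[t',t'']$,

$$|d_j|\le\varrho_T+\bar a(t''-t')^2/8\le\tfrac54\varrho_T.$$

Almost everywhere on this interval,

$$\tfrac12\tfrac{d^2}{dt^2}\big(|d_j|^2-\varrho^2\big)=|\dot d_j|^2+d_j\cdot\ddot d_j-\kappa^2t^2-\kappa\varrho\ge v_c^2-\big(\tfrac54\bar a+3\kappa\big)\varrho_T\ge0.$$

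Thus $|d_j|^2-\varrho^2$ is convex and negative at both ends, so it is negative between them.

*A continuous attack.* Suppose that the conclusion fails. Then the open sets $P_j=\{w:I_j(w)\ne\emptyset\}$ cover $P$. By (S), there is a continuous choice $T_j(w)\in I_j(w)$ on $P_j$. Applying (S) again gives a continuous $A_j(w)$ on $P_j$ with

$$|A_j(w)|\le\kappa,\qquad \big|d_j(T_j(w);w)+\tfrac12T_j(w)^2A_j(w)\big|<r.$$

Divide a partition of unity by its pointwise maximum to obtain continuous functions $\chi_j:P\to[0,1]$, supported in $P_j$, with $\max_j\chi_j=1$. The map $w\mapsto(\chi_j(w)A_j(w))_j$, with each component extended by zero, is a continuous self-map of $P$.

By Brouwer's theorem it has a fixed point $w$. For some $j$ we then have $w_j=A_j(w)$, so obstacle $j$ collides with $q(\cdot\,;w)$ at time $T_j(w)$. This contradicts the hypothesis. ∎

## VI. Conclusion

For a bicycle robot that must avoid distant planar obstacles of a common top speed for all time, continuous feedback tolerates at most a constant multiple of the obstacle speed that an open-loop plan tolerates. The constant does not depend on the number or arrangement of the obstacles, and the bound applies to every smooth certificate. Discontinuous feedback can gain a factor of order $N$. In this setting, an advantage that grows with the size of the crowd cannot come from a better choice of smooth barrier geometry.

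The constant $10^4$ and the distance $D_0$ are large, and we have not tried to minimize them. The best constant remains open, as do extensions of Theorem 8 to nearby obstacles, widely differing top speeds, and three dimensions.

## Appendix: Proofs of the Steering Lemmas

*Proof of Lemma 2.* Choose an integer $l\ge3$ with $1/\cos(\pi/l)\le1+\eta$, and let $e_k=e(\theta_j(0)+2\pi k/l)$ for $0\le k<l$. Write

$$z-\bar y_j=\sum_kc_k(z)e_k,\qquad c_k(z)\ge0,$$

using only the two directions that bound a sector containing $z-\bar y_j$. The coefficients are continuous in $z$. Projection onto the bisector of the sector gives $\sum_kc_k\le(1+\eta)|z-\bar y_j|$.

The obstacle first brakes to $\bar y_j$. For each $k$ in turn, it covers the distance $c_k$ from rest to rest in minimum time, and then turns in place through $2\pi/l$ at rate $\omega_o$. Each straight leg takes at most $c_k/W+W/a_o$. The time bound follows with

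$$t_\eta=(l+1)W/a_o+2\pi/\omega_o.$$

The input runs through a fixed finite list of values, with switching times that are continuous in $z$. It is therefore continuous in $L^1$. ∎

*Proof of Lemma 3.* The robot first accelerates straight to $v_{\max}$, finishing at a time $T_0\le v_{\max}/a_{\max}$. From then on, $q$ moves at speed $v_{\max}$ and can turn on circles of radius $R_0=\ell_r/\beta_{\max}$.

At time $T_k$, take $\xi(T_k)$ as the target and put $L_k=|\xi(T_k)-q(T_k)|$. The two open turning discs are disjoint, so the target lies outside one of them. Make one full turn on that circle, continue on it until the heading points at the target, and then drive straight to the target. Let $T_{k+1}$ be the arrival time. Then

$$2\pi R_0\le v_{\max}(T_{k+1}-T_k)\le L_k+(4\pi+2)R_0.$$

In particular, $T_k\to\infty$. Since $q(T_{k+1})=\xi(T_k)$,

$$L_{k+1}\le\frac{\nu}{v_{\max}}\big(L_k+(4\pi+2)R_0\big),\qquad L_0\le\ell_r+\frac{2v_{\max}^2}{a_{\max}}.$$

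Because $\nu<v_{\max}$, the distances $L_k$ and the durations $T_{k+1}-T_k$ are bounded in terms of $\nu$ and the robot constants. On $[T_k,T_{k+1}]$,

$$|p-\xi|\le\ell_r+L_k+2v_{\max}(T_{k+1}-T_k).$$

On $[0,T_0]$, the error is at most $2v_{\max}^2/a_{\max}$. These bounds give $E_\nu$. ∎
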